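# Corrected Bootstrap Sinkhorn: Exact Sampling of Entropic Optimal Transport with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the entropic optimal transport plan between two unknown distributions can be sampled *exactly* from finitely many draws of its marginals. The proposed *corrected bootstrap Sinkhorn* (CBS) method draws two batches of random size, gives them Dirichlet weights, and applies a differential correction to the finite transport plan. An integration by parts shows that the correction removes all bias, and a regeneration argument shows that the corrected probabilities stay positive. For a cost of range $\Delta$ and regularization $\eta$, CBS transports any given point using $O(e^{2\Delta/\eta})$ samples and $e^{O(\Delta/\eta)}$ time in expectation, on arbitrary spaces and for arbitrary marginals. This sample complexity is optimal up to a universal constant, even among samplers that may err by $1/10$ in total variation, and even for the quadratic cost on an interval. As consequences, we obtain exact simulation of Schrödinger bridges and the minimax rate for pointwise estimation of the entropic map, including its dependence on $\eta$.

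## 1 Introduction

Entropic optimal transport is a standard way to couple two distributions in machine learning (Cuturi, 2013). Pairs drawn from the optimal plan give stochastic gradients of transport losses, training pairs for flow matching (Tong et al., 2024), and endpoints of Schrödinger bridges. In these applications the marginals are available only through samples. Existing methods are usually of *plug-in* or *streaming* type.

Plug-in methods solve the transport problem between two empirical measures. For bounded costs they converge at dimension-free rates, with constants exponential in $1/\eta$ (Rigollet and Stromme, 2025; Stromme, 2023). The plan is nonlinear in its marginals, however, so averaging over batches does not recover it (Fatras et al., 2020). The corresponding bias in gradients has long been an objection to transport losses (Bellemare et al., 2017).

Streaming methods update the dual potentials with fresh samples (Genevay et al., 2016; Mensch and Peyré, 2020) and reach the plan in the limit. For both types, the known sample bounds grow polynomially in the inverse accuracy. This is unavoidable for *estimating* the plan, but the task is often only to *draw* from it. We therefore ask:

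<p align="center"><i>Can the population entropic plan be sampled without error from finitely many samples of its marginals, and how many samples does this take?</i></p>

We answer the first part affirmatively. For transporting a given point, we answer the second up to a universal constant. To our knowledge, neither an exact sampler on general spaces nor the optimal exponent in $1/\eta$ was previously known.

### 1.1 Contributions

Let $\kappa=e^{\Delta/\eta}$, where $\Delta$ is the range of the cost. Given any point $x$, CBS returns a point whose law is exactly the conditional plan $\pi_x$. It uses $O(\kappa^2)$ samples and $\mathrm{poly}(\kappa)$ time in expectation (Theorem 3). No dimension, density or smoothness assumption is needed.

Conversely, $\kappa^2/200$ samples are necessary even for total variation error $1/10$ (Theorem 4). In the worst case, an exact draw thus costs only a constant factor more samples than a rough one. It follows that the minimax squared error for the entropic map at a point is of order $\kappa^2/n$ (Corollary 1).

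Drawing $x$ from the first marginal gives an exact sample of the joint plan. For each fixed $p$, the $L^p$ norm of the sample size can be made $O(\kappa^2)$, and we prove a lower bound of order $\kappa^{2-1/p}/\log\kappa$. For the joint plan, therefore, the exponents match only as $p\to\infty$.

### 1.2 Related Literature

**Statistics of entropic transport.** Parametric rates for the entropic cost were proved by Genevay et al. (2019) and Mena and Niles-Weed (2019). Rigollet and Stromme (2025) obtained dimension-free rates for the plan and the map, and Stromme (2024) obtained bounds in terms of intrinsic dimension. Closest to our question are Stromme (2023) and Pooladian and Niles-Weed (2024), who sample Schrödinger bridges from samples of the marginals with error polynomially small in the sample size.

**Bias removal.** Extrapolation reduces the bias of smooth functionals of empirical measures (Chassagneux et al., 2022), and random truncation can remove it (Rhee and Glynn, 2015; Blanchet and Glynn, 2015). These estimators are signed, so they cannot serve as sampling probabilities. Nonnegativity is a real obstruction (Jacob and Thiery, 2015). Chen et al. (2026) obtain high-accuracy samplers from unbiased estimates of a potential or its gradient. Here the potential is itself the unknown solution of a nonlinear system.

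**Bernoulli factories.** Exact simulation from unknown coins goes back to Keane and O'Brien (1994). Dughmi et al. (2017) apply it to entropy-regularized matching, and Paes Leme and Schneider (2023) treat finitely many coins. We follow Nacu and Peres (2005) and Holtz et al. (2011) in writing the target as a series of nonnegative increments of corrected approximations. On a finite space, our bootstrap average is the operator of Goodman and Sharma (1991), and our operator $Q_n$ is a version of the Durrmeyer quasi-interpolants of Berdysheva et al. (2006). The main new ingredient is a dimension-free *relative* derivative bound with sharp dependence on $\kappa$ (Theorem 2).

### 1.3 Notations

We write $(n)_j=n(n-1)\cdots(n-j+1)$, $|u|=\sum_i u_i$ for nonnegative vectors, and $\operatorname{osc}g=\sup g-\inf g$. The uniform distribution on the simplex of $\mathbb R^n$ is $\mathrm{Dir}_n$. The letter $C$ denotes constants that may depend on the order $r$, on polynomial degrees and on moment exponents, and on nothing else.

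## 2 Problem Setting

### 2.1 Entropic Optimal Transport

Let $\mu,\nu$ be probability measures on measurable spaces $\mathcal X,\mathcal Y$, and let $\eta>0$. The entropic plan $\pi$ minimizes
$$\int c\,d\pi+\eta\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu)$$
over couplings of $\mu$ and $\nu$.

**Assumption 1.**

- **(A1)** The cost $c$ is measurable and takes values in $[0,\Delta]$, with $\Delta$ known.
- **(A2)** The algorithm can evaluate $c$ and draw independent samples from $\mu$ and $\nu$.

**Remark.** When measuring time, we charge one unit for each such query, real arithmetic operation, exponential, logarithm or uniform random number.

Put $K=e^{(\Delta-c)/\eta}\in[1,\kappa]$. The plan has density $\xi(x,y)=a(x)b(y)K(x,y)$ with respect to $\mu\otimes\nu$, where for all $x$ and $y$,
$$a(x)\int K(x,\cdot)\,b\,d\nu=1,\qquad b(y)\int K(\cdot,y)\,a\,d\mu=1. \tag{1}$$
Given $x\in\mathcal X$, our goal is to sample from $\pi_x(dy)=\xi(x,y)\nu(dy)$. The law of the output is taken over both the samples and the internal randomness. If $X\sim\mu$ is drawn first, the resulting pair has law $\pi$.

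**Example 1 (Schrödinger bridge).** Let $\mathcal X=\mathcal Y\subset\mathbb R^d$ have diameter $D$, and let $c(x,y)=\|x-y\|^2$, so that $\kappa=e^{D^2/\eta}$. Join $x$ to $Y\sim\pi_x$ by a Brownian bridge of diffusivity $\eta/2$. The result is the Schrödinger bridge started at $x$. The mean $\bar y(x)=\int y\,\pi_x(dy)$ is the *entropic map*.

### 2.2 The Sinkhorn Algorithm

Starting from $b_0=1$, the Sinkhorn algorithm sets
$$a_j(x)=\Big(\int K(x,\cdot)\,b_j\,d\nu\Big)^{-1},\qquad b_{j+1}(y)=\Big(\int K(\cdot,y)\,a_j\,d\mu\Big)^{-1}.$$
It converges geometrically at a rate depending only on $\kappa$ (Lemma A).

Fix the query $x$, points $x_1,\dots,x_n$ and $y_1,\dots,y_{n'}$, and nonzero nonnegative weight vectors $u,w$. Consider the plan between $\sum_iu_i\delta_{x_i}/|u|$ and $\sum_lw_l\delta_{y_l}/|w|$, with density $\xi_{u,w}$. It sends $x$ to the $l$-th point with probability
$$F_l(u,w)=\frac{w_l}{|w|}\,\xi_{u,w}(x,y_l).$$
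The plug-in sampler draws from $F$ with uniform weights. Neither it nor any other method with a bounded sample size can be exact in general (Appendix C.2).

## 3 Proposed Method

### 3.1 Corrected Bootstrap Sinkhorn

On functions of a weight vector $u$, define the operator
$$A=\sum_iu_i\,\frac{\partial^2}{\partial u_i^2}.$$
Fix integers $r\ge2$ and $m\ge2r$. For $n\ge m$, let
$$Q_n=\sum_{j=0}^{r-1}\frac{(-A)^j}{j!\,(n-1)_j},\qquad R_n=Q_n+\Big(\frac1{(m-1)_r}-\frac1{(n-1)_r}\Big)\frac{(-A)^r}{r!}. \tag{2}$$
The labels $X$ and $Y$ indicate whether an operator acts on $u$ or on $w$.

To generate a batch size $N$, go through $n=m,m+1,\dots$ and stop at $n$ with probability $r/n$. Then, for $n\ge m-1$,
$$\mathbb P(N>n)=\frac{(m-1)_r}{(n)_r}\le\Big(\frac mn\Big)^r,\qquad \mathbb EN=\frac{r(m-1)}{r-1}\le2m. \tag{3}$$

> **Algorithm 1: Corrected Bootstrap Sinkhorn (CBS)**
>
> **Input:** query $x$, order $r$, minimum batch size $m$.
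>
> 1. Draw independent batch sizes $N,N'$ with law (3).
> 2. Draw $x_1,\dots,x_N\sim\mu$ and $y_1,\dots,y_{N'}\sim\nu$.
> 3. Draw $u\sim\mathrm{Dir}_N$ and $w\sim\mathrm{Dir}_{N'}$.
> 4. Return $y_l$ with probability $\widetilde F_l=(R^X_NR^Y_{N'}F_l)(u,w)$.

Step 3 is the Bayesian bootstrap of Rubin (1981). Since $\sum_lF_l\equiv1$ and $A1=0$, we have $\sum_l\widetilde F_l=1$. The choice $r=2$ suffices for all our bounds in expectation, and larger $r$ gives lighter tails.

### 3.2 Diffusion View of CBS

The following intuition explains the correction. The operator $A$ generates independent Feller branching diffusions of the weights. Started from a population and run for time $1/n$, this process leaves about $n$ independent atoms with exponential weights. Bootstrapping therefore acts like $e^{A/n}$, and $Q_n$ is a truncated inverse. The last term of $R_n$ accounts for the truncation error on average over $N$.

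The result is a probability vector if each application of $A/m$ is small *relative to $F_l$*. This requirement determines the sample complexity.

## 4 Complexity Analysis

We establish unbiasedness and positivity separately, and then combine them. All proofs are in the appendix.

### 4.1 Unbiasedness

Let $H(z_1,\dots,z_n;u)$ be measurable and defined for all $n\ge1$ and $u\in[0,\infty)^n\setminus\{0\}$. We call $H$ *regular* if:

- it is smooth in $u$ up to the boundary and homogeneous of degree zero;
- deleting a point of weight zero does not change it;
- $H,AH,\dots,A^rH$ are uniformly bounded on $\{|u|=1\}$.

Write $\mathbb E_n$ for the expectation over $n$ i.i.d. points and independent weights $u\sim\mathrm{Dir}_n$.

**Theorem 1 (Telescoping identity).** For every regular $H$ and every $M\ge m$,
$$\sum_{n=m}^M\mathbb P(N=n)\,\mathbb E_n[R_nH]=\mathbb P(N\le M)\,\mathbb E_M[Q_MH].$$

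Since $Q_MH-H=O(1/M)$, a batch of finite expected size reproduces the infinite-sample limit.

### 4.2 Positivity

**Theorem 2 (Relative derivative bound).** There is a constant $B_r$, depending only on $r$, with the following property. Under **(A1)**, for all batches, all queries, all probability vectors $u,w$, and all $0\le\alpha,\beta\le r$,
$$\big|A_X^\alpha A_Y^\beta F_l(u,w)\big|\le(B_r\kappa^2)^{\alpha+\beta}F_l(u,w).$$

Differentiating (1) and bounding each inverse Jacobian by its operator norm loses further powers of $\kappa$. The proof instead views the linearized equation as a Markov chain that regenerates at a state-dependent rate. Sampling noise is large only near states where regeneration is fast. The nonlinear terms add up to a quadratic variation, which martingale inequalities control without reference to the mixing time.

### 4.3 Total Complexity

**Theorem 3 (Exact sampling).** Assume **(A1)** and **(A2)**, and take $m=\max\{2r,\lceil12B_r\kappa^2\rceil\}$. For all $\mu,\nu,x$, Algorithm 1 is well defined and its output has law exactly $\pi_x$. It uses at most $2m=O(\kappa^2)$ samples from each marginal in expectation, with the tail bound (3). It can be implemented in expected time $C\kappa^{C}$.

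In particular, for every bounded $\varphi$, the integral $\int\varphi\,d\pi$ has an unbiased estimator with values in the range of $\varphi$. If a fixed budget is required, aborting long batches gives total variation error $\delta$ with $C\kappa^2\delta^{-1/r}$ samples.

### 4.4 Optimality

**Theorem 4 (Lower bounds).** Let $\mathcal X=\mathcal Y=[0,1]$, $c(x,y)=(x-y)^2$, and $\kappa=e^{1/\eta}\ge36$. Consider an almost surely terminating algorithm, and let $N$ be its number of samples from $\mu$.

1. Suppose its output is within $1/10$ of $\pi_x$ in total variation for all $\mu,\nu$ and all $x\in\operatorname{supp}\mu$. Then $\mathbb EN\ge\kappa^2/200$ on some instance.
2. Suppose it samples $\pi$ exactly for all $\mu,\nu$. Then on some instance, $(\mathbb EN^p)^{1/p}\ge\kappa^{2-1/p}/(162\log\kappa)$ for all $p\ge1$.

**Corollary 1 (Entropic map).** In Example 1 with $D=1$, there is an estimator $\hat y$ using $n$ samples from each marginal such that
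$$\sup_{\mu,\nu,x}\mathbb E\|\hat y(x)-\bar y(x)\|^2\le C\kappa^2/n$$
in every dimension. For $\kappa\ge36$ and $n\ge\kappa^2$, this is optimal up to a universal constant, already on $[0,1]$.

## Conclusion

A random batch size and a differential correction remove all bias from minibatch entropic transport, and transporting a given point takes $\Theta(e^{2\Delta/\eta})$ samples. We have not optimized $B_r$ or the exponent in the running time. For the joint plan, the optimal expected sample size remains between $\kappa/\log\kappa$ and $\kappa^2$. It would also be useful to have exact samplers whose cost adapts to well-behaved marginals.

---

# Missing Proofs

## A Preliminaries

### A.1 Sinkhorn Iteration and Consistency

The first part of the next lemma is classical (Franklin and Lorenz, 1989).

**Lemma A.**

1. System (1) has a solution with bounded logarithms, unique up to $(a,b)\mapsto(\lambda a,b/\lambda)$, and $\xi\,\mu\otimes\nu$ is the entropic plan. Moreover, $|\log(a_jb_jK/\xi)|\le(1-1/\kappa)^{2j}\log\kappa$.
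2. Let $\varphi$ be bounded and measurable, and put $F_\varphi=\sum_l\varphi(y_l)F_l$. For two independent batches of size $M$ with $\mathrm{Dir}_M$ weights, $\mathbb EF_\varphi\to\int\varphi\,d\pi_x$ as $M\to\infty$.

*Proof.* (1) The derivative of $g\mapsto\log\int K(x,\cdot)e^g\,d\nu$ is integration against the probability measure proportional to $K(x,\cdot)e^g\nu$. For every $x$, this measure dominates $1/\kappa$ times the probability measure proportional to $e^g\nu$. Each half-step therefore contracts the oscillation of differences of logarithms by $1-1/\kappa$.

Hence there is a unique fixed point modulo constants. The constant is trivial, because both half-steps normalize $\iint abK\,d\mu\,d\nu$ to one. The error bound follows from $\operatorname{osc}\log b\le\log\kappa$ and $a_jb_jK=Kb_j/\int Kb_j\,d\nu$. On couplings $\pi'$, the objective equals $\eta\,\mathrm{KL}(\pi'\|\xi\,\mu\otimes\nu)$ plus a constant, which proves optimality.

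(2) The convergence in part 1 is uniform in the marginals, so it suffices to treat a fixed number $j$ of iterations. Let hats denote the weighted empirical measures and their iterates. All iterates up to step $j$ lie in $[\kappa^{-j-1},\kappa^{j+1}]$, and
$$\Big|\frac1{\hat a_j(x')}-\frac1{a_j(x')}\Big|\le\kappa\int|\hat b_j-b_j|\,d\hat\nu+\Big|\int K(x',\cdot)\,b_j\,d(\hat\nu-\nu)\Big|.$$
Since $\mathbb E\sum_lw_l^2=2/(M+1)$, the mean of the last term tends to zero uniformly in $x'$. That term is also independent of $\hat\mu$. Thus $\mathbb E\int|\hat b_j-b_j|\,d\hat\nu\to0$ implies $\mathbb E\int|\hat a_j-a_j|\,d\hat\mu\to0$, and symmetrically for the next half-step.

By induction, $\int\varphi K(x,\cdot)\hat b_j\,d\hat\nu\to\int\varphi K(x,\cdot)b_j\,d\nu$ in $L^1$. Dividing by the same expression with $\varphi=1$ completes the proof. ∎

### A.2 Martingale Inequalities and Linear Factories

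**Lemma B (see Burkholder, 1973).** Let $p\ge2$ and let $(\mathcal F_j)$ be a filtration.

1. An $L^p$-bounded martingale with $M_0=0$ satisfies $\|(\sum_j(M_{j+1}-M_j)^2)^{1/2}\|_p\le C\|M_\infty\|_p$.
2. Nonnegative random variables $Z_j$ satisfy $\|\sum_j\mathbb E[Z_j\mid\mathcal F_j]\|_p\le C\|\sum_jZ_j\|_p$.

**Lemma C (Huber, 2016).** Let $\lambda>1$ and $\epsilon\in(0,1)$ be known. Given independent coins of unknown bias $q\le(1-\epsilon)/\lambda$, one can generate a coin of bias $\lambda q$ with $O(\lambda/\epsilon)$ flips and operations in expectation.

## B Proof of Main Results

### B.1 Unbiasedness

*Proof of Theorem 1.* The function $H_j=A^jH$ is homogeneous of degree $-j$. It is unchanged by deleting points of weight zero, because the $i$-th term of $A$ vanishes at $u_i=0$.

Let $e_1,\dots,e_n$ be independent standard exponentials, and put $g_n^j=\mathbb EH_j(z_1,\dots,z_n;e)$. The sum $|e|$ is independent of $e/|e|\sim\mathrm{Dir}_n$, and $\mathbb E|e|^{-j}=1/(n-1)_j$. Hence, for $j<n$,
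$$g_n^j=\mathbb E_n[A^jH]/(n-1)_j.$$

For a smooth bounded $h$ with bounded derivatives on $[0,\infty)$, two integrations by parts give
$$\mathbb E[e_ih''(e_i)]=\mathbb E[e_ih'(e_i)]-\mathbb Eh(e_i)+h(0).$$
Fix the points, apply this to each coordinate of $H_j$, and sum over $i$. For $j<r<n$, all terms are integrable in the weights by homogeneity and smoothness on the simplex. Euler's identity gives $\sum_ie_i\partial_iH_j=-jH_j$. Averaging over the points, we obtain
$$g_n^{j+1}=-jg_n^j-n(g_n^j-g_{n-1}^j).$$

Let $S_n=\sum_{j<r}(-1)^jg_n^j/j!$, which equals $\mathbb E_n[Q_nH]$. Then
$$S_n-S_{n-1}=-\frac1n\sum_{j<r}\frac{(-1)^j}{j!}\big(g_n^{j+1}+jg_n^j\big)=\frac{\mathbb E_n[(-A)^rH]}{n\,(r-1)!\,(n-1)_r}.$$
Put $c_n=\mathbb P(N\le n)$. By (3),
$$c_{n-1}=1-\frac{(m-1)_r}{(n-1)_r},\qquad c_n-c_{n-1}=\frac rn\cdot\frac{(m-1)_r}{(n-1)_r}.$$
Comparing with (2),
$$c_nS_n-c_{n-1}S_{n-1}=(c_n-c_{n-1})S_n+c_{n-1}(S_n-S_{n-1})=\mathbb P(N=n)\,\mathbb E_n[R_nH].$$
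Sum over $m\le n\le M$ and use $c_{m-1}=0$. ∎

### B.2 Auxiliary Lemmas

Fix the batches and probability vectors $u,w$. Let $V_X$ index the first batch together with the query $x$, which receives weight zero. Let $V_Y$ index the second batch, and put $V=V_X\sqcup V_Y$. Write $\omega_v$ for the weight of node $v$.

Extend $\xi=\xi_{u,w}$ symmetrically to $V\times V$, with value zero within each side. By (1), $P(v,v')=\xi(v,v')\omega_{v'}$ is a Markov kernel, and it is reversible with respect to $\omega$.

**Regeneration.** With $a,b$ the scalings of this finite problem, put $\bar a=\sum_iu_ia(x_i)$, $\bar b=\sum_lw_lb(y_l)$ and $\rho=\bar a\bar b$. Define $k=a\bar b$ on $V_X$ and $k=b\bar a$ on $V_Y$. Equation (1) gives $1/\kappa\le k\le1$. On either side $\sum\omega_vk(v)=\rho$, so $1/\kappa\le\rho\le1$. For nodes on opposite sides, $\xi(v,v')=k(v)k(v')K/\rho$, and hence
$$k(v)k(v')/\rho\le\xi(v,v')\le\kappa^2k(v)k(v'). \tag{4}$$

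Let $\gamma_X,\gamma_Y$ be the probability vectors $\omega k/\rho$ on the two sides. We split the chain as in Nummelin (1978) and Athreya and Ney (1978). At $v$, with probability $k(v)$, the chain *regenerates*: it draws its next state from the vector $\gamma$ of the opposite side. The remaining part of $P$ is a kernel $P_0$, which is nonnegative by (4), reversible, and has row sums $1-k$.

Denote the chain by $(v_j)_{j\ge0}$. Let $T\ge1$ be the first index at which $v_T$ is produced by regeneration. It has geometric tails. Put
$$Gg(v)=\sum_{j\ge0}P_0^jg(v)=\mathbb E_v\sum_{j<T}g(v_j).$$

Functions on $V$ may be random, provided that they are independent of the chain and have all moments. We include their randomness in $\mathcal F_0$, and define
$$\mathcal N_p(g)=\max_{v_0}\Big\|\sum_{j<T}|g(v_j)|\Big\|_p,\qquad \mathcal Q_p(f)=\max_{v_0}\Big\|\Big(\sum_{j<T}\big(f(v_{j+1})-f(v_j)\big)^2\Big)^{1/2}\Big\|_p.$$

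**Lemma D (Poisson equation).** Let $p\ge2$.

1. The function $\bar k=k+Pk$ satisfies $\mathcal N_p(\bar k)\le C$.
2. If $(I-P)f=g$ and $\gamma_X(f)=0$, then $\max_v\|f(v)\|_p+\mathcal Q_p(f)\le C\,\mathcal N_p(g)$.

*Proof.* (1) Lemma B(2) with $Z_j=\mathbf 1\{T=j+1\}$ bounds $\mathcal N_p(k)$. To bound $\mathcal N_p(Pk)$, apply it with $Z_j=\mathbf 1\{j<T\}k(v_{j+1})$, whose sum is at most $1+\sum_{j<T}k(v_j)$.

(2) The process
$$M_j=f(v_{j\wedge T})-f(v_0)+\sum_{i<j\wedge T}g(v_i)$$
is an $L^p$-bounded martingale. Optional stopping, conditionally on $f$, gives
$$f(v)=Gg(v)+\mathbb P_v(v_T\in V_Y)\,\gamma_Y(f). \tag{5}$$
Averaging over $\gamma_X$ yields $\theta\,\gamma_Y(f)=-\gamma_X(Gg)$, where $\theta=\mathbb P_{\gamma_X}(v_T\in V_Y)$.

We claim that $\theta\ge1/2$. Write $k=k_X+k_Y$ according to side, and use the inner product of $L^2(\omega)$. Then $\langle k_X,Gk_X\rangle=\rho\theta$. Since $Gk=1$ and $G$ is self-adjoint,
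$$\langle k_X,Gk_Y\rangle=\rho(1-\theta),\qquad\langle k_Y,Gk_Y\rangle=\rho\theta.$$
The operator $G=(I-P_0)^{-1}$ is positive definite, so
$$0\le\langle k_X-k_Y,G(k_X-k_Y)\rangle=2\rho(2\theta-1).$$

Now (5) and Jensen's inequality give $\max_v\|f(v)\|_p\le3\mathcal N_p(g)$. Since $v_T$ is independent of $f$, it follows that $\|M_\infty\|_p\le7\mathcal N_p(g)$. The increments of $f(v_j)$ and $M_j$ differ by $g(v_j)$, so Lemma B(1) bounds $\mathcal Q_p(f)$. ∎

**The perturbed system.** Replace $\omega$ by $\omega+\zeta$. Let $\sigma(v)$ be the sum of $\zeta$ over the side opposite to $v$, and let $\chi=1$ on $V_X$ and $\chi=-1$ on $V_Y$. Write the new density as $\xi e^{\nabla f}$, where
$$\nabla f(v,v')=\chi(v)\big(f(v)-f(v')\big),\qquad\gamma_X(f)=0.$$
For the normalized new weights, system (1) reads
$$\sum_{v'}\xi(v,v')(\omega_{v'}+\zeta_{v'})e^{\nabla f(v,v')}=1+\sigma(v).$$
With $\psi(z)=e^z-1-z$, this is equivalent to
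$$\chi(v)(I-P)f(v)=\sigma(v)-\sum_{v'}\xi(v,v')\zeta_{v'}e^{\nabla f(v,v')}-\sum_{v'}P(v,v')\,\psi\big(\nabla f(v,v')\big). \tag{6}$$

**Lemma E (Smoothness).** Near $\zeta=0$, equation (6) has an analytic solution with $\gamma_X(f)=0$ that vanishes at $\zeta=0$. In particular, $F_l$ is smooth up to the boundary of its domain.

*Proof.* Drop the equation at one node of positive weight. For small $\zeta$ it follows from the others, because the row sums and column sums of a matrix have the same total.

Suppose $\gamma_X(f)=0$ and $(I-P)f$ vanishes at all remaining nodes. By reversibility it also vanishes at the dropped node, so $f=0$ by Lemma D. The Jacobian is therefore invertible, and the implicit function theorem applies. For nonnegative weights, the solution gives the entropic plan by Lemma A. ∎

**Random perturbations.** Take $t_X,t_Y\in[0,\kappa^{-2}]$, and write $t$ for the parameter of the relevant side. Let the variables $\omega_v+\zeta_v$ be independent, each a sum of $\mathrm{Poisson}(\omega_v/t)$ exponentials of mean $t$. For $t=0$, set $\zeta_v=0$. Then
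$$\Lambda_v(\theta):=\log\mathbb Ee^{\theta\zeta_v}=\omega_v\sum_{j\ge2}t^{j-1}\theta^j.$$
The moment generating function $\exp(\omega\theta/(1-t\theta))$ of $\omega+\zeta$ solves $\partial_t=\omega\,\partial_\omega^2$. Comparing coefficients in $\theta$ and using independence, every polynomial $\Phi$ satisfies
$$\mathbb E\,\Phi(\omega+\zeta)=\sum_{\alpha,\beta\ge0}\frac{t_X^\alpha t_Y^\beta}{\alpha!\,\beta!}A_X^\alpha A_Y^\beta\Phi(\omega). \tag{7}$$
The sum is finite because $A$ lowers the degree.

Define the scaled derivative $D_v=(\kappa^2k(v))^{-1}\partial_v$. For a finite sequence $J$ of nodes, possibly empty, let $D_J$ be the corresponding product. For a polynomial $h$ in $\zeta$, put
$$[h]_p=\max_J\|D_Jh(\zeta)\|_p.$$
The Leibniz rule and Hölder's inequality give
$$[h_1\cdots h_q]_p\le C\prod_{i=1}^q[h_i]_{qp}. \tag{8}$$

**Lemma F (Noise is controlled by regeneration).** For even $p$, every node $v$, and polynomials $h_{v'}$ of bounded degree,
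$$[\sigma(v)]_p\le\frac C\kappa\le Ck(v),\qquad\Big[\sum_{v'}\xi(v,v')\zeta_{v'}h_{v'}\Big]_p\le C\,\bar k(v)\max_{v'}[h_{v'}]_p.$$

*Proof.* The variable $\sigma(v)$ is centered, and its $j$-th cumulant is $j!\,t^{j-1}\le j!\,\kappa^{-j}$ for $j\ge2$. Also $|D_{v'}\sigma(v)|\le1/\kappa$, and higher derivatives vanish. This proves the first bound.

For the second we use a cumulant expansion, as in Khorunzhy et al. (1996). For a polynomial $H$ and nodes $i_1,\dots,i_p$,
$$\mathbb E[\zeta_{i_1}\cdots\zeta_{i_p}H]=\sum_{\mathcal P}\mathbb E\Big[\prod_{B\in\mathcal P}\Lambda_{i_B}^{(|B|)}(\partial_{i_B})\,H\Big]. \tag{9}$$
Here $\mathcal P$ ranges over the partitions of $\{1,\dots,p\}$ such that the node has a common value $i_B$ on each block $B$. To verify (9), differentiate $\mathbb Ee^{\langle\theta,\zeta\rangle}=\exp\sum_i\Lambda_i(\theta_i)$ in $\theta_{i_1},\dots,\theta_{i_p}$ and compare Taylor coefficients.

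Explicitly,
$$\Lambda_i^{(s)}(\partial_i)=\omega_it^{s-1}\sum_{j\ge0,\;j+s\ge2}\frac{(j+s)!}{j!}\big(t\kappa^2k(i)D_i\big)^j, \tag{10}$$
and $t\kappa^2k(i)\le k(i)\le1$. A block of size $s\ge2$ thus contributes a factor at most $C\omega_it^{s-1}$. A singleton has $j\ge1$ and contributes at most $C\omega_ik(i)$.

Expand the $p$-th power of $\sum_i\xi(v,i)\zeta_ih_i$, and apply (9) with $H=h_{i_1}\cdots h_{i_p}$. By (8), the $p$-th moment is at most
$$C\max_i[h_i]_p^p\sum_{\mathcal P}\prod_{B\in\mathcal P}W_{|B|},$$
where the sum is now over all partitions, and
$$W_1=\sum_i\xi(v,i)\omega_ik(i)=Pk(v),\qquad W_s=t^{s-1}\sum_i\xi(v,i)^s\omega_i\quad(s\ge2).$$
By (4), $t\,\xi(v,i)\le k(v)k(i)$. Therefore $W_s\le k(v)^{s-1}Pk(v)\le\bar k(v)^s$ for all $s\ge1$. This proves the bound for $J=\emptyset$.

For general $J$, the Leibniz rule produces $\sum_i\xi(v,i)\zeta_iD_Jh_i$, which is covered by the case just proved. In each of the boundedly many other terms, some $D_i$ falls on $\zeta_i$. Such a term is a scaled derivative of $h_i$ multiplied by $\xi(v,i)/(\kappa^2k(i))\le k(v)$. ∎

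### B.3 Positivity

Let $f=\sum_{d\ge1}f_d$ be the expansion of the solution of (6) into homogeneous polynomials in $\zeta$. We evaluate only these polynomials at the random $\zeta$, so convergence of the series there is not needed. Our treatment of the nonlinear term resembles the martingale estimates used for quadratic backward equations (Tevzadze, 2008).

**Proposition A.** For every $d\ge1$, $p\ge2$ and $J$,
$$\max_v\|D_Jf_d(v)\|_p+\mathcal Q_p(D_Jf_d)\le C,$$
where $C$ depends only on $d$ and $p$.

*Proof.* We induct on $d$, for all $p$ simultaneously, and may take $p$ even. By Lemma D(2), it suffices to bound $\mathcal N_p$ of $D_J$ applied to the degree-$d$ part of the right side of (6).

*The first two terms.* The degree-$(d-1)$ part of $e^{\nabla f(v,v')}$ is a fixed polynomial in $f_j(v)$ and $f_j(v')$ with $j<d$. Its $[\cdot]_p$ norm is at most $C$, by induction and (8). By Lemma F, these two terms contribute a function $g$ with $\|D_Jg(v)\|_p\le C\bar k(v)$. Conditioning on the chain and applying Minkowski's inequality gives
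$$\mathcal N_p(D_Jg)\le C\,\mathcal N_p(\bar k)\le C.$$

*The last term.* It is absent for $d=1$. For $d\ge2$, after applying $D_J$, it is bounded in absolute value by a bounded linear combination of functions
$$g(v)=\sum_{v'}P(v,v')\prod_{i=1}^q|h_i(v')-h_i(v)|.$$
Here $2\le q\le d$, and $h_i=D_{J_i}f_{d_i}$ with $d_i<d$. Put
$$Z_j=\mathbf 1\{j<T\}\prod_{i=1}^q|h_i(v_{j+1})-h_i(v_j)|.$$
Then $\mathbb E[Z_j\mid\mathcal F_j]=\mathbf 1\{j<T\}g(v_j)$. Since $q\ge2$,
$$\sum_jZ_j\le\prod_{i=1}^q\Big(\sum_{j<T}\big(h_i(v_{j+1})-h_i(v_j)\big)^2\Big)^{1/2}.$$
Lemma B(2), Hölder's inequality and the induction hypothesis give $\mathcal N_p(g)\le C\prod_i\mathcal Q_{qp}(h_i)\le C$. ∎

*Proof of Theorem 2.* Near $\zeta=0$,
$$F_l(\omega+\zeta)=\xi(x,y_l)(w_l+\zeta_l)H(\zeta),\qquad H=\frac{e^{f(x)-f(y_l)}}{1+\sigma(x)}.$$
Let $H_*$ be the Taylor polynomial of $H$ of degree $4r+1$. Proposition A, Lemma F and (8) give
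$$[H_*]_2\le C. \tag{11}$$
By (9) and (10) with a single factor, $|\mathbb E\,\zeta_lH_*|\le Cw_l$. The polynomial $\Phi(\omega+\zeta)=\xi(x,y_l)(w_l+\zeta_l)H_*(\zeta)$ therefore satisfies
$$|\mathbb E\,\Phi(\omega+\zeta)|\le C\,\xi(x,y_l)w_l=CF_l(u,w)$$
for all $(t_X,t_Y)\in[0,\kappa^{-2}]^2$.

By (7), this expectation is a polynomial of degree at most $4r+2$ in $(\kappa^2t_X,\kappa^2t_Y)\in[0,1]^2$. All norms on such polynomials are equivalent, so its coefficients are at most $CF_l$ in absolute value. That is,
$$|A_X^\alpha A_Y^\beta\Phi(\omega)|\le C\kappa^{2(\alpha+\beta)}F_l.$$
For $\alpha,\beta\le r$, the operator has order at most $4r$, and $\Phi$ agrees with $F_l$ to that order at $\omega$. Take $B_r=\max\{1,C\}$, noting that the case $\alpha=\beta=0$ is trivial. ∎

### B.4 Total Complexity

*Proof of Theorem 3.*

**Step 4 is well defined.** Since $m\ge2r$, the coefficient of $A^j$ in $R_n$ is at most $(2/m)^j$ in absolute value. Also $2B_r\kappa^2/m\le1/6$. Theorem 2 gives
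$$|\widetilde F_l-F_l|\le\big((6/5)^2-1\big)F_l\le F_l/2. \tag{12}$$
So $\widetilde F$ is a probability vector.

**Exactness.** Let $\varphi$ be bounded and measurable, and let $Y$ be the output. With the second weighted batch fixed, $R^Y_{N'}F_\varphi$ is a regular function of the first, by Lemma E and Theorem 2. With the first fixed, $Q_M^XF_\varphi$ is a regular function of the second. Operators on different sides commute, so two applications of Theorem 1 give
$$\mathbb E\big[\varphi(Y)\mathbf 1\{N\le M,\,N'\le M\}\big]=\mathbb P(N\le M)^2\;\mathbb E\big[Q_M^XQ_M^YF_\varphi\big],$$
where both batches on the right have size $M$.

Let $M\to\infty$. The left side tends to $\mathbb E\varphi(Y)$. By Theorem 2, $Q_M^XQ_M^YF_\varphi-F_\varphi\to0$ uniformly. By Lemma A(2), the right side therefore tends to $\int\varphi\,d\pi_x$. The sample bounds are (3).

**Running time.** We implement Step 4 by rejection, without further samples. Write $F_l=w_lE_l$, where $E_l=\xi_{u,w}(x,y_l)/|w|$. On the simplices, (4) gives $\kappa^{-2}\le E_l\le\kappa^2$. Taking $t_X=t_Y=0$ in (11) gives
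$$|\partial_JE_l|\le C\kappa^{2|J|}E_l\qquad(|J|\le4r+1). \tag{13}$$
By homogeneity, (13) and $E_l\le\kappa^2$ persist when $|u|,|w|\ge1$.

To propose $l\sim F$, draw $l\sim w$ and keep it with probability $E_l/\kappa^2$. This takes $\kappa^2$ trials on average. Accept the proposal with probability $\theta_l=\widetilde F_l/(2F_l)$, which lies in $[1/4,3/4]$ by (12). An accepted index has law $\widetilde F$, and two proposals are needed on average.

To generate a coin of bias $\theta_l$, use $A_Y(w_lE)=w_l(A_Y+2\partial_l)E$. Call an expression *elementary* if it has the form
$$\sum_{i_1,\dots,i_q}\omega_{i_1}\cdots\omega_{i_q}\,\partial_JE_l,$$
where each summation index ranges over one side and the entries of $J$ belong to $\{l,i_1,\dots,i_q\}$. Applying $A_X$, $A_Y$ or $\partial_l$ yields boundedly many elementary expressions. Indeed, each derivative either falls on $E_l$, or removes a weight factor and identifies two indices.

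Thus $\theta_lE_l$ is a combination of at most $C$ elementary expressions, with bounded coefficients and $|J|\le4r$. Draw the summation indices from $u$ and $w$. By (13), this gives a random variable $Z$ with $\mathbb EZ=\theta_l$ and $|Z|\le L:=C\kappa^{8r}$, where we take $L\ge2$.

A coin of conditional bias $(L-Z)/(2L)$ has bias $(L-\theta_l)/(2L)$. Double it using Lemma C with $\epsilon=1/(4L)$, and take the complement, to obtain bias $\theta_l/L$. Then multiply by $L$ using Lemma C with $\epsilon=1/4$. In total, $O(L^2)$ basic coins are used in expectation.

Finally, the basic coins do not require exact solutions of (1). By (13), forward differences with step $(\epsilon/\kappa)^C/C$ approximate $Z$ to error $\epsilon$. By Lemma A, the required values of $E_l$ can be computed in time $CNN'\kappa\log(2\kappa/\epsilon)$. To flip a coin exactly, draw one uniform number and refine the bias with $\epsilon=2^{-j}$ until the comparison is decided. Stage $j$ is reached with probability $O(2^{-j})$.

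Given the batches, the expected time is therefore $CNN'\kappa^C$. By independence, $\mathbb E[NN']\le4m^2$. ∎

## C Lower Bounds and Estimation

In the setting of Theorem 4, let
$$\mu_t=(\tfrac12+t)\delta_0+(\tfrac12-t)\delta_1,\qquad\nu=\tfrac12\delta_0+\tfrac12\delta_1,\qquad|t|\le\tfrac14.$$
Write $\pi_{ij}$ for the entries of the plan. We have $K(0,0)=K(1,1)=\kappa$, $K(0,1)=K(1,0)=1$, and $K(\frac12,0)=K(\frac12,1)$.

### C.1 Transporting a Given Point

*Proof of Theorem 4(1).* Take $t=2/\kappa$. Since $\pi_{00}<1/2$, we have $\pi_{01}>t$, and so
$$\frac{b(0)}{b(1)}=\frac{\pi_{00}}{\kappa\,\pi_{01}}<\frac14.$$
Together with symmetry, this gives
$$\pi_{1/2}(\{0\})<\tfrac15\ \text{ under }\mu_t,\qquad\pi_{1/2}(\{0\})>\tfrac45\ \text{ under }\mu_{-t}. \tag{14}$$
Mix the same small multiple of $\delta_{1/2}$ into both $\mu_t$ and $\mu_{-t}$, so that the query lies in the support. By Lemma E, (14) is preserved. By convexity, the divergence between the two marginals is at most
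$$\mathrm{KL}(\mu_t\|\mu_{-t})=2t\log\frac{1+2t}{1-2t}\le16t^2=64/\kappa^2.$$

The algorithm outputs $0$ with probability at most $0.3$ in one case and at least $0.7$ in the other. By Pinsker's inequality, the divergence between these Bernoulli laws is at least $0.32$. By the sequential data processing inequality (Kaufmann et al., 2016, Lemma 1), it is at most $\mathbb EN$ times the divergence of one sample. Hence $\mathbb EN\ge0.32\,\kappa^2/64=\kappa^2/200$. ∎

### C.2 The Joint Plan

Let $s(t)=\pi_{01}+\pi_{10}$. The marginal constraints and $\pi_{00}\pi_{11}=\kappa^2\pi_{01}\pi_{10}$ give
$$s(t)\ge|t|,\qquad\kappa^2(s^2-t^2)=(1-s)^2-t^2. \tag{15}$$
In particular, $s(0)=1/(\kappa+1)$.

An exact sampler with bounded sample size would make $s$ a polynomial in $t$. By (15) its degree would be one, which is impossible because $s$ is even. An unbounded batch size is therefore necessary.

*Proof of Theorem 4(2).* Let $t=9/\kappa$, $q=\log\kappa$ and $n=\lfloor1/(2qt^2)\rfloor$. Let $\mathcal E$ be the event that $N\le n$ and the two output coordinates differ. Then $\mathbb P_0(\mathcal E)\le1/\kappa$.

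The likelihood ratio of $n$ samples of $\mu_t$ against $\mu_0$ has $q$-th moment
$$\Big(\frac{(1+2t)^q+(1-2t)^q}2\Big)^n\le\cosh(2qt)^n\le e^{2nq^2t^2}.$$
Hölder's inequality gives
$$\mathbb P_t(\mathcal E)\le\kappa^{-1+1/q}e^{2nqt^2}\le e^2/\kappa<8/\kappa.$$
Since $s(t)\ge9/\kappa$, we conclude that $\mathbb P_t(N>n)\ge1/\kappa$. On this event $N\ge\kappa^2/(162\log\kappa)$, which proves the claim. ∎

### C.3 Estimation of the Entropic Map

*Proof of Corollary 1.* Use $r=3$, so that $\mathbb EN\le2m$ and $\mathbb EN^2\le Cm^2$. If $n<4m$, any point of $\mathcal Y$ satisfies the bound. Otherwise, average $M=\lfloor n/(4m)\rfloor$ independent outputs of CBS, and return a fixed point of $\mathcal Y$ if the samples run out. The untruncated average has mean squared error at most $1/M\le8m/n$. By Chebyshev's inequality, the samples run out with probability at most $Cm/n$. This proves the upper bound.

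For the lower bound, (14) shows that $\bar y(1/2)$ changes by at least $3/5$ as $t$ crosses $[-2/\kappa,2/\kappa]$. Divide this interval into $\lceil16\sqrt n/\kappa\rceil\le17\sqrt n/\kappa$ equal parts. The endpoints $t,t'$ of some part give values of $\bar y(1/2)$ that differ by at least $\kappa/(30\sqrt n)$. They also satisfy
$$n\,\mathrm{KL}(\mu_t\|\mu_{t'})\le\tfrac{16}3\,n(t-t')^2\le\tfrac13.$$
By Pinsker's inequality, the two sample laws are within $1/2$ in total variation. On one of the two instances, any estimator therefore errs by at least $\kappa/(60\sqrt n)$ with probability at least $1/4$. ∎
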